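# A Randomized Center Algorithm for Obtaining Feasible Solutions to Fat Convex MINLP Problems with Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The center-cut algorithm looks for a feasible solution to a convex mixed-integer nonlinear programming (MINLP) problem in the center of an outer approximation. We study when a search for a feasible solution can be guaranteed to be short. We count evaluations of the nonlinear constraints rather than running time, and we assume that a ball inside the bounded continuous relaxation is known.

A problem with $m$ integer variables is called $\lambda$-fat if any $d$ independent integer linear forms in these variables map the relaxation onto a set of volume at least $\lambda^d$. We present a randomized algorithm that finds a feasible solution with polynomially many evaluations whenever $\lambda\ge C\log^3(2m)$. Only the power of the logarithm and the constant can be improved, since at $\lambda=(\ln m)/4$ every algorithm needs $\Omega(e^{\sqrt m})$ evaluations on some feasible problem. For deterministic algorithms, we prove that the corresponding threshold is $m^{1/2+o(1)}$. If a problem is not fat but is feasible with a margin, the number of evaluations is exponential only in the number of directions that are thin relative to that margin.

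## 1 Introduction

Most methods for convex MINLP learn about the nonlinear constraints by evaluating them at trial solutions, and leave the integer requirements to a subsolver. In the worst case, this takes a long time. With $m$ integer variables, outer approximation can need $2^m$ iterations (Hijazi et al., 2014), and no method based on function values and gradients avoids exponential growth (Basu, 2023).

Primal heuristics rest on the expectation that a feasible solution is much easier to obtain when the feasible region is large. Examples are the feasibility pump (Bonami et al., 2009) and the center-cut algorithm of Kronqvist et al. (2018). The latter takes as its trial solution the center of the largest ball with a mixed-integer center inside the current outer approximation. Its authors proved finite convergence and observed that a few iterations usually give a feasible solution. This raises two questions. How large must the feasible region be for a short search to be guaranteed, and how should the trial solutions then be chosen?

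A natural measure of size is the covering radius, *i.e.,* the smallest scaling of the relaxation after which every translate contains a mixed-integer point. Rounding by an inscribed ellipsoid (Lenstra, 1983; Grötschel et al., 1988) uses polynomially many evaluations. However, the ellipsoid can be $m$ times smaller than the relaxation, so the guarantee requires a covering radius of $O(1/m)$. The cut-or-average algorithm of Dadush et al. (2022) loses a factor of the same order.

Other guarantees require that the relaxation contains a unit cube (Neumann et al., 2020) or is a random polytope (Chandrasekaran & Vempala, 2014). Mixed-integer centerpoints are known to give deep cuts when the lattice width is exponential (Basu & Oertel, 2017), or when the relaxation contains a cube whose side is linear in the dimension (Cheng & Basu, 2026).

For the existence of a solution, much less is needed. Reis & Rothvoss (2023) proved that it is enough for the problem to be $C\log^3(2m)$-fat, in the sense defined in Section 2. Their algorithm uses exponentially many evaluations, as does the recent singly exponential algorithm for general problems (arXiv:2612.22721).

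In this paper, we show that fatness of the same order allows a solution to be found with polynomially many evaluations. Assuming that the relaxation is bounded and contains a known ball, we prove the following.

- A randomized algorithm needs polynomially many evaluations on $C\log^3(2m)$-fat problems. This includes all problems with covering radius at most $1/(C\log^3(2m))$. For other problems that are feasible with a margin, the factor $2^m$ is replaced by $4^D$, where $D$ counts the thin directions (Theorem 1).
- Fatness $(\ln m)/4$ is not enough for a polynomial bound, and neither is covering radius $2/3$ (Theorem 4).
- For deterministic algorithms and fixed $\delta\in(0,1/2)$, fatness of order $m^{1/2+\delta}$ is enough, while $m^{1/2-\delta}$ is not (Theorems 2 and 3).

Thus, in a wide range, trial solutions drawn at random around a center succeed where every deterministic choice fails. To our knowledge, these thresholds are new.

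Two restrictions should be noted. Our algorithm solves lattice subproblems for which no polynomial-time method is known. Furthermore, a problem with binary variables is at most 1-fat, so the polynomial bound concerns general integer variables.

## 2 Background

We write $w=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $p=n+m$, and consider the problem

$$\min\{f(w)\mid w\in F,\ y\in\mathbb Z^m\},\qquad F=\{w\in L\mid g_i(w)\le0\ \ \forall i\},\tag{P-MINLP}$$

where $f$ is linear and $L$ is a known polyhedron. The following assumptions are used throughout.

**Assumption 1.** The finitely many functions $g_i$ are convex and continuously differentiable on $\mathbb R^p$.

**Assumption 2.** A point $w_0=(x_0,y_0)$ and radii $0<r\le1\le R$ are known such that $B(w_0,r)\subseteq F\subseteq B(w_0,R)$.

An *evaluation* returns the values and gradients of the $g_i$ at one point, which need not be integer. All other computations are exact and are not counted. By *polynomial* we mean polynomial in $p$ and $\log(2R/r)$. We set $\ell=\log_2(2m)$.

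Let $K\subset\mathbb R^m$ be the projection of $F$ onto the integer variables. Its covering radius is $\mu(K)=\min\{\mu\mid \mu K+\mathbb Z^m=\mathbb R^m\}$. We define the *fatness* as

$$\lambda(K)=\inf\left\{\operatorname{vol}_d(UK)^{1/d}\ \middle|\ 1\le d\le m,\ U\in\mathbb Z^{d\times m},\ \operatorname{rank}U=d\right\}.\tag{1}$$

This quantity goes back to Kannan & Lovász (1988). It is unchanged by translations and by unimodular changes of variables. The *thin dimension* $D_\tau(K)$ is the largest rank $d$ of a matrix in Eq. (1) with $\operatorname{vol}_d(UK)<\tau^d$. It is zero if there is no such matrix, *i.e.,* if $\lambda(K)\ge\tau$.

Other common notions of a large feasible region imply fatness. These facts are standard, and we include the short proof.

**Lemma 1.** *If a uniformly random translate of $\tau\mathbb Z^m$ meets $K$ with probability at least $q$, then $\lambda(K)\ge q\tau$. In particular, $\lambda(K)\ge1/\mu(K)$. If $K$ has lattice width $\omega$, then $\lambda(K)=\Omega(\omega/m)$.*

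*Proof.* If $\xi$ is uniform modulo $\tau\mathbb Z^m$, then $U\xi$ is uniform modulo $\tau\mathbb Z^d$. Whenever $K$ meets $\xi+\tau\mathbb Z^m$, the set $UK$ meets $U\xi+\tau\mathbb Z^d$. Hence $q\le\operatorname{vol}_d(UK)/\tau^d$.

For the last claim, $UK$ has lattice width at least $\omega$. By Minkowski's theorem, the polar of $UK-UK$ has volume at most $(2/\omega)^d$. The inequalities of Bourgain & Milman (1987) and Rogers & Shephard (1957) then give $\operatorname{vol}_d(UK)^{1/d}=\Omega(\omega/d)$. □

We use five known results. Here $Q\subset\mathbb R^k$ is a convex body whose uniform distribution has mean $c^*$ and covariance matrix $S$. We write $|v|_S=(v^TS^{-1}v)^{1/2}$ and $\mathcal E=\{v\mid |v|_S\le1\}$. The gauge of a convex body $A$ with $0$ in its interior is $\|v\|_A=\min\{t\ge0\mid v\in tA\}$.

**Fact 1** (Kannan et al., 1995; Bertsimas & Vempala, 2004). We have $c^*+\mathcal E\subseteq Q\subseteq c^*+(k+1)\mathcal E$. A halfspace containing a point of $c^*+t\mathcal E$ contains at least the fraction $1/e-t$ of the volume of $Q$.

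**Fact 2** (Bizeul & Klartag, 2025, Corollary 1.7 and Eq. (10)). There is an absolute constant $C_0\ge1$ such that $\mathbb E\|G\|_{Q-c^*}\le C_0\log_2(2k)$ for $G\sim N(0,S)$.

**Fact 3** (Regev & Stephens-Davidowitz, 2024). Let $\Gamma$ be a lattice of rank $k$ whose sublattices, of every rank, have determinant at least one. Then $\sum_{v\in\Gamma}e^{-\pi t^2|v|^2}\le3/2$ for $t\ge10(\log_2k+2)$.

**Fact 4** (Dyer et al., 1991; Kannan et al., 1997). Let $Q$ lie between known concentric balls of radii $r$ and $R$, and be given by a weak membership oracle. In time polynomial in $k$, $\log(2R/r)$ and $1/\delta$, one can compute $c$ and $\Sigma\succ0$ that, with probability at least $1-\delta$, satisfy

$$c\in c^*+\tfrac12\mathcal E,\qquad \tfrac12S\preceq\Sigma\preceq2S.\tag{2}$$

**Fact 5** (Doignon, 1973; see Basu & Oertel, 2017). Every finite nonempty set $Z\subset\mathbb Z^k$ has an integer centerpoint. This is a point $z\in\mathbb Z^k$ such that every closed halfspace containing $z$ contains at least $2^{-k}|Z|$ points of $Z$.

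## 3 The randomized center algorithm

The main idea is to replace the inscribed ball by a Gaussian distribution that lies mostly in the feasible region. By Fact 2, such a distribution can reach about $\sqrt k/\log k$ times further than the ellipsoid $\mathcal E$.

The algorithm works with images $Q=\varphi(F)$ under affine maps $\varphi$ onto $\mathbb R^k$, starting with $\varphi(x,y)=y$. Its task is always to find $w\in F$ with $\varphi(w)\in\mathbb Z^k$. Trial solutions are checked by the following *test*, which corresponds to the usual NLP subproblem with fixed integer variables. We write $F_\eta=(1-\eta)F+\eta w_0$.

**Lemma 2.** *Let $z\in\mathbb R^k$ and $0<\eta\le1/2$. With $O(p^2\log(R/(\eta r)))$ evaluations, one can deterministically find either a point $w\in F$ with $\varphi(w)=z$, or a closed halfspace that contains $z$ and is disjoint from $\varphi(F_\eta)$.*

*Proof.* Run the ellipsoid method in the affine space $A=\varphi^{-1}(z)$, starting from $A\cap B(w_0,R)$. Each infeasible iterate gives a cut that is valid for $F$.

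Suppose no feasible point is found within the stated number of steps, and let $P\supseteq F$ be the intersection of $B(w_0,R)$ with all the cuts. Then $P$ contains no ball of radius $\eta r$ centered in $A$. Every point of $P_\eta=(1-\eta)P+\eta w_0$ is the center of a ball of that radius in $P$. Hence $z$ lies outside the known compact convex set $\varphi(P_\eta)\supseteq\varphi(F_\eta)$, and can be strictly separated from it. □

The set $Q$ is affinely equivalent to an orthogonal projection of $F$, which inherits the radii $r$ and $R$. Lemma 2 gives a weak membership oracle for it. By Fact 4, we can therefore estimate $c$ and $\Sigma$ with polynomially many evaluations.

The Gaussian may be too narrow in some integer directions. To find them, we fix a width $\sigma>0$, set $s=30\ell/\sigma$, and solve

$$\min\left\{s^{-2d}\det(U\Sigma U^T)\ \middle|\ 0\le d\le k,\ U\in\mathbb Z^{d\times k},\ \operatorname{rank}U=d\right\},\tag{SPLIT}$$

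where $d=0$ has the value one. The minimum is attained, since a lattice has only finitely many sublattices with determinant below a given bound. The rows of a minimizer generate all integer vectors in their span, as the determinant could otherwise be reduced. A minimizer therefore satisfies

$$U\mathbb Z^k=\mathbb Z^d,\qquad\det(U\Sigma U^T)\le s^{2d}.\tag{3}$$

The directions in $U$ are made integer first, by a recursive call on a slightly shrunken set. This gives a point $a$ with $Ua\in\mathbb Z^d$. We then draw a trial solution from the nonempty set $\{z\in\mathbb Z^k\mid Uz=Ua\}$, with

$$\Pr(z)\ \propto\ \exp\left(-\pi|z-a|_\Sigma^2/\sigma^2\right).\tag{4}$$

Splitting off a sublattice and recursing on a projection of at most half the dimension follows the existence proof of Reis & Rothvoss (2023). The use of Gaussian weights to locate lattice points in convex bodies goes back to Banaszczyk (1996).

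**Algorithm 1** Pseudo-code of the randomized center algorithm

Choose $\varepsilon\in(0,1/2]$. Set $\theta=\varepsilon/\ell$, $\sigma=\theta/(24C_0\ell)$ and $s=30\ell/\sigma$. All tests use $\eta=\theta/(4m+10)$. Call FIND with $\varphi(x,y)=y$ and $V=I$.

FIND$(\varphi,V)$, where $Q=\varphi(F)\subset\mathbb R^k$:

1. Estimate $c$ and $\Sigma$ for $Q$, with failure probability $1/(20\ell)$.
2. Solve (SPLIT) to obtain $U$ and its rank $d$.
3. If $d>k/2$, set $Z=\{Vy\mid y\in\mathbb Z^m,\ |y-y_0|\le R\}$ and repeat the following.
   - Test an integer centerpoint of $Z$. If this gives a point $w$, return $w$.
   - Otherwise delete from $Z$ the points in the halfspace obtained. If $Z$ is empty, stop with failure.
4. If $d=0$, set $a=c$. Otherwise compute $w'=\mathrm{FIND}\big(U((1-\theta)\varphi+\theta c),\,UV\big)$ and set $a=(1-\theta)\varphi(w')+\theta c$.
5. Up to $\lceil\log_2(20\ell)\rceil$ times, draw $z$ by Eq. (4) and test it. Return the first point $w$ obtained, and stop with failure if there is none.

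## 4 Illustrative example

Let $m=4096$, and let $O$ be a Hadamard matrix scaled to be orthogonal, with rows $o_j^T$ and $o_1=\mathbf 1/64$. With $c=0.4\cdot\mathbf 1$, consider the constraint

$$\sum_{j=1}^m\big(o_j^T(y-c)\big)^{24}\le m\cdot2.5^{24},\qquad y\in\mathbb Z^m.\tag{Ex 1}$$

The relaxation contains the rotated cube $\|O(y-c)\|_\infty\le2.5$, and is contained in the cube $\|O(y-c)\|_\infty\le3.6$. Its largest inscribed ball thus has radius at most 3.6. The integer point nearest to $c$ is the origin. It lies at distance 25.6 in the direction $-o_1$, so it is far from feasible.

Now round each coordinate of $c$ up with probability 0.4, independently. The resulting point is typically even further from $c$, but its error is spread over all directions. By Hoeffding's inequality, it is feasible with probability at least $1-2me^{-12.5}>0.96$. Coordinatewise rounding can be ruined by a unimodular change of variables, whereas Eq. (4) does not depend on the choice of basis.

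To see why the recursion is needed, consider a very wide pyramid with its base at $y_1=0.1$ and height $\tau$, where $1\ll\tau\ll m$. Almost all of its volume has $0<y_1<1$, so the covariance matrix does not reveal the room available in this direction. Problem (SPLIT) selects the form $y_1$, and the recursive call sees an interval of length close to $\tau$.

## 5 Proof of the evaluation bound

We first show that (SPLIT) can select many directions only if the body is thin.

**Lemma 3.** *Let $Q\subset\mathbb R^k$ be a convex body with covariance matrix $S\preceq2\Sigma$, and let $U$ solve (SPLIT) with $d\ge1$. Then $\operatorname{vol}_d(UQ)^{1/d}<16sk/d$.*

*Proof.* Let $X$ be uniform on $Q$, and let $h$ be the density of $UX$. The value $h(\xi)$ is proportional to the $(k-d)$-dimensional volume of the fiber of $Q$ over $\xi$.

Fix $\xi_0\in UQ$ and put $t=d/k$. For any $\xi\in UQ$, the fiber over $(1-t)\xi_0+t\xi$ contains a copy of the fiber over $\xi_0$ scaled by $1-t$. Integrating $h$ over these points gives

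$$1\ge t^d(1-t)^{k-d}\operatorname{vol}_d(UQ)\,h(\xi_0)\ge\Big(\frac d{ek}\Big)^d\operatorname{vol}_d(UQ)\,h(\xi_0),$$

with $0^0=1$ when $d=k$. The entropy of $UX$ is at least $-\ln\sup h$. It is at most the entropy of a Gaussian with the same covariance matrix. By Eq. (3),

$$1/\sup h\le(2\pi e)^{d/2}\det(USU^T)^{1/2}\le(4\pi e)^{d/2}s^d.$$

The claim follows, since $e\sqrt{4\pi e}<16$. □

Next we show that, in the remaining directions, the rounding error is dominated by a continuous Gaussian. The convolution step in the proof is taken from Regev (2009).

**Lemma 4.** *Let $k\le m$, let $U$ solve (SPLIT) with $s=30\ell/\sigma$, and let $Ua\in\mathbb Z^d$. If $z$ is drawn by Eq. (4) and $G\sim N(0,\Sigma)$, then every gauge satisfies*

$$\mathbb E\|z-a\|\le2\sigma\,\mathbb E\|G\|.$$

*Proof.* If $d=k$, then $z=a$. Otherwise let $W=\ker U$, with dimension $\kappa=k-d$ and Euclidean norm $|\cdot|_\Sigma$. Let $\Lambda=\mathbb Z^k\cap W$. The error $X=z-a$ takes values in a coset $\Lambda+b\subset W$.

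The dual lattice $\Lambda^*$ consists of the restrictions of integer row vectors to $W$. The length of such a restriction is the distance of the vector from the row space of $U$, in the norm $(u\Sigma u^T)^{1/2}$. A sublattice of $\Lambda^*$ of rank $j$ is thus generated by the rows of an integer matrix $M$, and its squared determinant is

$$\det\left(\begin{bmatrix}U\\M\end{bmatrix}\Sigma\begin{bmatrix}U\\M\end{bmatrix}^T\right)\Big/\det(U\Sigma U^T).$$

By the optimality of $U$, this is at least $s^{2j}$. Hence Fact 3 applies to $\Lambda^*/s$.

Write $\rho_\tau(v)=\exp(-\pi|v|_\Sigma^2/\tau^2)$, and let $\rho_\tau$ of a set denote the sum over its points. For $\tau\ge\sigma/\sqrt2$ we have $\tau s\ge20\ell\ge10(\log_2\kappa+2)$, so the nonzero vectors $u\in\Lambda^*$ satisfy $\sum_u e^{-\pi\tau^2|u|^2}\le1/2$. For every $b'\in W$, Poisson summation gives

$$\rho_\tau(\Lambda+b')=\frac{\tau^\kappa}{\det\Lambda}\sum_{u\in\Lambda^*}e^{-\pi\tau^2|u|^2}\cos(2\pi ub')\ \in\ \frac{\tau^\kappa}{\det\Lambda}\left[\tfrac12,\tfrac32\right].\tag{5}$$

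Let $G'$ be independent of $X$, with density $\sigma^{-\kappa}\rho_\sigma$ on $W$. Using $|\xi|^2+|v-\xi|^2=2|\xi-v/2|^2+|v|^2/2$, the density of $X+G'$ at $v$ is

$$\sigma^{-\kappa}\rho_{\sqrt2\sigma}(v)\,\frac{\rho_{\sigma/\sqrt2}(\Lambda+b-v/2)}{\rho_\sigma(\Lambda+b)}\ \le\ 3(\sqrt2\sigma)^{-\kappa}\rho_{\sqrt2\sigma}(v),$$

where the inequality follows from Eq. (5). The right-hand side is three times the density of $(\sigma/\sqrt\pi)G_W$, with $G_W$ a standard Gaussian on $W$. Furthermore, $G$ is distributed as $G_W$ plus an independent centered vector. Applying Jensen's inequality twice gives

$$\mathbb E\|X\|\le\mathbb E\|X+G'\|\le\frac{3\sigma}{\sqrt\pi}\,\mathbb E\|G_W\|\le2\sigma\,\mathbb E\|G\|.\qquad\square$$

To include problems that are not fat, we say that a problem is *feasible with margin $\varepsilon$* if $(1-\varepsilon)K+\varepsilon b$ contains an integer point for every $b\in K$. This holds if $\mu(K)\le1-\varepsilon$. For $\varepsilon\le 1/2$, it also holds if $K$ contains a ball of radius $4\varepsilon R$ with an integer center.

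**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1/2$, and let $D=D_{64s}(K)$, where $64s=O(\ell^3/\varepsilon)$. Suppose that $D=0$ or that the problem is feasible with margin $\varepsilon$. Then, with probability at least 0.9, Algorithm 1 returns a feasible solution within*

$$4^D\operatorname{poly}\big(p,\log(R/(\varepsilon r))\big)$$

*evaluations. In particular, there is an absolute constant $C$ such that polynomially many evaluations suffice whenever $\lambda(K)\ge\lambda_*:=C\ell^3$.*

*Proof.* Each recursive call at least halves the dimension, so there are at most $\ell$ calls. With probability at least 0.95, all the estimates satisfy Eq. (2), and we assume that they do. By Fact 1, the point $c$ then lies in the interior of $Q$ in each call.

By induction, the map at depth $j\le\ell-1$ has the form

$$\varphi(x,y)=V(\alpha y+(1-\alpha)b),\qquad\alpha=(1-\theta)^j,\quad b\in K,\quad V\mathbb Z^m=\mathbb Z^k.\tag{6}$$

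The induction step uses Eq. (3) and $c\in\varphi(F)$. Note that $\alpha(1-\theta)\ge1-\ell\theta=1-\varepsilon\ge1/2$.

*Step 3.* Suppose that $d>k/2$. Lemma 3 gives $\operatorname{vol}_d(UQ)^{1/d}<32s$, and Eq. (6) gives $\operatorname{vol}_d(UVK)^{1/d}<64s$. Therefore $d\le D$ and $k<2D$. In particular, this case cannot occur if $D=0$.

If $D>0$, we use the margin. By Eq. (6), $\varphi(F_\eta)=V(\alpha'K+(1-\alpha')b')$ for some $b'\in K$, with $\alpha'=\alpha(1-\eta)\ge1-\varepsilon$. Hence $\varphi(F_\eta)$ contains $Vy^*$ for some integer point $y^*\in K$. This point belongs to $Z$ and is never deleted. Initially $|Z|\le(2R+1)^m$, and each unsuccessful test deletes at least the fraction $2^{-k}$ of $Z$. The step therefore succeeds within $4^Dm\ln(2R+1)+1$ tests.

*Steps 4 and 5.* Suppose that $d\le k/2$ and that the recursive call, if there is one, has succeeded. Then $Ua\in\mathbb Z^d$ and $a\in(1-\theta)Q+\theta c$.

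By Eq. (2) and Fact 1, $c-c^*\in\frac12(Q-c^*)$, and thus $Q-c\supseteq\frac12(Q-c^*)$. Since $\Sigma\preceq2S$, Fact 2 and Jensen's inequality give

$$\mathbb E\|G\|_{Q-c}\le2\sqrt2\,C_0\ell\le3C_0\ell\qquad\text{for }G\sim N(0,\Sigma).\tag{7}$$

By Lemma 4, $\mathbb E\|z-a\|_{Q-c}\le6\sigma C_0\ell=\theta/4$. By Markov's inequality, each draw has probability at least $1/2$ of satisfying

$$z\in a+\tfrac\theta2(Q-c)\subseteq\big(1-\tfrac\theta2\big)Q+\tfrac\theta2c.\tag{8}$$

It remains to check that the test accepts such a point. Fact 1 and Eq. (2) give $c+\frac12\mathcal E\subseteq Q$ and $\varphi(w_0)-c\in(k+2)\mathcal E$. Hence $c-(\varphi(w_0)-c)/(2k+4)\in Q$. Equivalently,

$$c\in(1-\beta)Q+\beta\varphi(w_0),\qquad\beta=1/(2k+5).$$

Since $\eta\le\beta\theta/2$, Eq. (8) now implies $z\in\varphi(F_\eta)$. The test must then return $w\in F$ with $\varphi(w)=z$.

Step 5 thus fails with probability at most $1/(20\ell)$ in each call, and the total failure probability is at most 0.1. The outermost call returns $w\in F$ with $y\in\mathbb Z^m$. The number of evaluations follows from Lemma 2 and Fact 4. For the last claim, take $\varepsilon=1/2$. □

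By adding objective cuts, we also obtain a guarantee on the quality of the solution. Let $K_t$ be the projection of $F\cap\{f\le t\}$, and let $t^*=\inf\{t\mid\lambda(K_t)\ge\lambda_*\}$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\lambda(K)\ge\lambda_*$, and let $\delta>0$. With probability at least 0.9, a feasible solution of value at most $t^*+\delta$ can be found with a number of evaluations polynomial in $p$, $\log(2R/r)$ and $\log(2+R|f|/\delta)$.*

*Proof.* Use the ellipsoid method to find $w_1\in F$ with $f(w_1)\le\min_Ff+\delta/4$. Let $t_0=f(w_1)+\delta/4$, so that $t_0\le t^*+\delta/2$. For $t\ge t_0$, the set $F\cap\{f\le t\}$ contains the ball $(1-\beta)w_1+\beta B(w_0,r)$ with $\beta=\min\{1,\delta/(8R|f|)\}$. Hence Assumption 2 holds for this set, with radii $\beta r$ and $2R$.

Bisect $[t_0,t_0+2R|f|]$ down to length $\delta/2$. At each level, run Algorithm 1 with $\varepsilon=1/2$ and stop it at its evaluation budget for $D=0$. Repeat it enough times that, with probability at least 0.9, it succeeds at every tested level with $\lambda(K_t)\ge\lambda_*$. This includes the upper endpoint and all tested levels above $t^*$. The final lower endpoint is then at most $t^*+\delta/2$, and a feasible solution is known at the final upper endpoint. □

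Shrinking $F$ towards its minimizer shows that

$$t^*-\min_Ff\le\frac{\lambda_*}{\lambda(K)}\Big(\max_Ff-\min_Ff\Big).$$

By Lemma 1, $t^*$ is also at most the median optimal value of the problem in which $\mathbb Z^m$ is replaced by a random translate of the coarser grid $2\lambda_*\mathbb Z^m$.

## 6 A deterministic center-cut algorithm

The same lemmas give a deterministic algorithm, which uses the centroid of an outer approximation and cuts close to it. The rounding error must now fit in an ellipsoid, which costs a factor of about $\sqrt m$. The choice between averaging and cutting is similar to that in Dadush et al. (2022).

**Theorem 2.** *There is an absolute constant $C'$ with the following property. Let Assumptions 1 and 2 hold, let $q\ge2$, and let $\lambda(K)\ge C'q\sqrt m\,\ell^2$. Then a deterministic algorithm finds a feasible solution with*

$$O\big(p^2\log(2R/r)\big)\cdot\big(1+4m\ln(2R/r)\big)^{1+\log_qm}$$

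*evaluations. For fixed $\delta>0$, polynomially many evaluations thus suffice when $\lambda(K)\ge C_\delta\, m^{1/2+\delta}$.*

*Proof.* Set $\theta=1/(2\ell)$, $\sigma=\theta/(20\sqrt m)$ and $s=30\ell/\sigma$. Choose $C'$ so that $\lambda(K)\ge64sq$. To find $w\in F$ with $\varphi(w)\in\mathbb Z^k$, start from $P=\varphi(B(w_0,R))$ and repeat the following steps.

1. Let $c$ and $\Sigma$ be the centroid and covariance matrix of $P$, and solve (SPLIT).
2. If $d=0$, set $w'=w_0$. Otherwise obtain $w'$ by a recursive call with the map $U((1-\theta)\varphi+\theta c)$. Set $a=(1-\theta)\varphi(w')+\theta c$.
3. Let $z$ minimize $|z-a|_\Sigma$ over the integer points with $Uz=Ua$.
4. Test $c'=c+(z-a)/\theta$ with $\eta=1/2$. If this gives a point $w''$, return $(1-\theta)w'+\theta w''$. Otherwise remove the interior of the halfspace obtained from $P$.

A returned point lies in $F$, and its image is $(1-\theta)\varphi(w')+\theta c'=z$, as required.

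Lemma 4 with the norm $|\cdot|_\Sigma$ gives $|z-a|_\Sigma\le2\sigma\sqrt k\le\theta/10$, so $|c'-c|_\Sigma\le1/10$. By Fact 1, each cut removes more than a quarter of the volume of $P$. Since $P$ always contains $\varphi(F_{1/2})\supseteq\varphi(B(w_0,r/2))$, a call has at most $1+4m\ln(2R/r)$ iterations.

At depth $j\le\ell$, the set $\varphi(F)$ is a translate of $(1-\theta)^jVK$, where $V$ is an integer matrix of rank $k$ and $(1-\theta)^j\ge1/2$. Thus $P$ contains a translate of $\frac14VK$. If $d\ge1$, Lemma 3 applied to $P$ gives $\lambda(K)/4<16sk/d$, and hence $d<k/q$. There are therefore at most $1+\log_qm$ levels, and the bound follows from Lemma 2. For the last claim, take $q=2m^{\delta/2}$. □

## 7 Lower bounds

All instances in this section have $n=0$, a zero objective and one nonlinear constraint, and $m$ is sufficiently large. We use $w_0=\frac12\mathbf 1$, $r=1$, $R=m^3$ and $L=w_0+[-m^2,m^2]^m$. For a closed convex set $A\supseteq B(w_0,1)$, the constraint is

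$$g_A(y)=\operatorname{dist}(y,A)^2-200^{-2}\le0.$$

Assumptions 1 and 2 then hold, and $K\supseteq A\cap L$.

In each proof, we compare $A$ with a subset $A_0$ whose distance from $\mathbb Z^m$ exceeds $1/200$. For $y\notin A_0$, let $\bar y$ be the nearest point of $A_0$, and define the supporting halfspace $H(y)=\{v\mid(y-\bar y)^T(v-\bar y)\le0\}$. For $y\in A_0$, let $H(y)=\mathbb R^m$. If $A_0\subseteq A\subseteq H(y)$, then $g_A$ and $g_{A_0}$ have the same value and gradient at $y$.

Now run a deterministic algorithm on $g_{A_0}$ for at most $T$ evaluations. Call the evaluated points and its output, if any, the *visited points*. There are at most $T+1$ of them. If $A\subseteq H(y)$ for every visited $y$, the algorithm behaves identically on $g_A$. Since $g_{A_0}>0$ on $\mathbb Z^m$, it does not return a feasible solution within $T$ evaluations.

The next theorem combines the ball example of Hijazi et al. (2014) with the effect that makes deterministic volume computation hard (Bárány & Füredi, 1987).

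**Theorem 3.** *Let $1\le\tau\le\sqrt m$ and $T+1<\exp(m/(8\tau^2))$. For every deterministic algorithm, there is an instance with $\mu(K)\le1/\tau$, and hence $\lambda(K)\ge\tau$, on which it finds no feasible solution within $T$ evaluations.*

*Proof.* Let $A_0=B(w_0,\sqrt m/4)$, and let $A$ be the intersection of the sets $H(y)$ over the visited points. The algorithm fails on $g_A$. It remains to show that $A\cap L$ meets every translate of $\tau\mathbb Z^m$.

Round each coordinate of $w_0$ independently to a neighboring value of the translated grid, with mean error zero. The rounded point lies in $L$. Each halfspace has its boundary at distance $\sqrt m/4$ from $w_0$. By Hoeffding's inequality, it is violated with probability at most $\exp(-m/(8\tau^2))$. With positive probability, none of the halfspaces is violated. □

With $\tau=m^{1/2-\delta}$, at least $\exp(m^{2\delta}/8)-1$ evaluations are needed on a class of problems where Algorithm 1 needs polynomially many. This applies to the center-cut algorithm, outer approximation and the feasibility pump, provided that they run deterministically and use only values and gradients of the constraints.

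Randomization also has its limits. The body in part (b) below is a variant of an example by Kannan & Lovász (1988).

**Theorem 4.** *Consider any randomized algorithm that makes at most $T$ evaluations.*

*(a) On some instance with $\mu(K)\le2/3$, it finds a feasible solution with probability at most $2(T+1)e^{-m/400}$.*

*(b) On some feasible instance with $\lambda(K)\ge(\ln m)/4$, it finds a feasible solution with probability at most $(T+1)e^{-\sqrt m}$.*

*Proof.* We take $A=\operatorname{conv}(A_0\cup M_v)$, where the compact set $M_v$ depends on a uniformly random $v\in\{-1,1\}^m$. Suppose that each fixed supporting halfspace of $A_0$ contains $M_v$ with probability at least $1-\gamma$. Once the random choices of the algorithm are fixed, the points visited on $g_{A_0}$ do not depend on $v$. The average probability of success is thus at most $(T+1)\gamma$, and the same bound holds for some $v$.

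(a) Let $A_0=B(w_0,0.49\sqrt m)$ and

$$M_v=w_0+\tfrac32\Big([-v/2,v/2]+B\big(0,\sqrt{m/12}\big)\Big).$$

For any $\xi\in\mathbb R^m$, the average of $\operatorname{dist}(\xi-tv,\mathbb Z^m)^2$ over $t\in[-\frac12,\frac12]$ is $m/12$. Hence the integer translates of the set in parentheses cover $\mathbb R^m$, and $\mu(K)\le2/3$.

The supporting halfspace with unit normal $u$ fails to contain $M_v$ only if $\frac34|u^Tv|>(0.49-\sqrt3/4)\sqrt m$. This implies $|u^Tv|>0.075\sqrt m$, which has probability at most $2e^{-m/400}$ by Hoeffding's inequality.

(b) Let $a_i=i+\sqrt m$ and $\rho=(\ln m)/8$, and set

$$A_0=\Big\{y\ \Big|\ \sum_{i=1}^m|y_i-\tfrac12|/a_i\le\rho\Big\},\qquad M_v=\{w_0+v/2\}\subset\mathbb Z^m.$$

At every integer point, the sum defining $A_0$ is at least $\frac12\sum_i1/a_i\ge2\rho$. Since $\sum_ia_i^{-2}\le m^{-1/2}$, this sum is Lipschitz with constant $m^{-1/4}$. For large $m$, the set $A_0$ therefore contains $B(w_0,1)$ and has distance at least one from $\mathbb Z^m$. It is also contained in $L$.

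Given an integer matrix $U$ of rank $d$, choose a set $J$ of $d$ independent columns. The section of $A_0$ through $w_0$ along the coordinates in $J$ has volume $(2\rho)^d\prod_{i\in J}a_i/d!\ge(2\rho)^d$. The map $U$ multiplies this volume by $|\det U_J|\ge1$. Hence $\lambda(K)\ge2\rho$.

Finally, a supporting halfspace of $A_0$ can be written as $u^T(y-w_0)\le\rho$ with $\max_ia_i|u_i|=1$, so $|u|^2\le m^{-1/2}$. It excludes $w_0+v/2$ with probability at most $\exp(-2\rho^2\sqrt m)\le e^{-\sqrt m}$. □

The instances in part (a) are feasible with margin $1/3$. They show that the exponential dependence on $D$ in Theorem 1 cannot be removed.

## 8 Implementing the algorithm

On a fat problem, Algorithm 1 solves at most $\ell$ problems of type (SPLIT) and draws $O(\ell\log(2\ell))$ trial solutions. Neither task involves the nonlinear functions. Problem (SPLIT) consists of densest sublattice problems, for which Dadush & Micciancio (2013) give an exact algorithm. Sampling from Eq. (4) reduces, up to a small error, to polynomially many closest vector problems (Stephens-Davidowitz, 2016), which are convex integer quadratic programs.

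Both tasks can be expensive. They can be avoided when the original variables already form a good basis.

**Proposition 1.** *There is an absolute constant $C''$ with the following property. Let Assumptions 1 and 2 hold, and let the covariance matrix $S$ of $K$ satisfy $(S^{-1})_{ii}\le(C''\ell)^{-2}$ for all $i$. Then a feasible solution can be found with probability at least 0.9 using polynomially many evaluations and arithmetic operations.*

*Proof.* Compute $c$ and $\Sigma$ satisfying Eq. (2), with failure probability 0.05. The vectors $\Sigma^{-1/2}e_i$ have length at most $\sqrt2/(C''\ell)$. The Gram–Schmidt walk (Bansal et al., 2019) rounds $c$ in polynomial time to an integer point $z$ such that $\Sigma^{-1/2}(z-c)$ is subgaussian, with a parameter of the order of this length.

By the majorizing measure theorem (Talagrand, 2014), the expected gauge of a vector with subgaussian parameter $\beta$ is $O(\beta)$ times that of a standard Gaussian. Eq. (7) thus gives $\mathbb E\|z-c\|_{K-c}\le1/4$ for large $C''$. With probability at least $1/2$, Eq. (8) then holds with $a=c$ and $\theta=1$. As in the proof of Theorem 1, the ellipsoid method of Lemma 2 then finds a feasible solution. Five attempts suffice. □

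We have not tested the algorithms numerically, and we have not optimized the constants.

## 9 Conclusions

We have determined, up to a power of the logarithm, how fat a convex MINLP problem with a known interior ball must be for a feasible solution to be found with polynomially many evaluations. For randomized algorithms, the threshold lies between constant multiples of $\log m$ and $\log^3m$. For deterministic algorithms, it is $m^{1/2+o(1)}$. The results support the idea of searching from the center, and show that between the two thresholds the search must be randomized.

The exact power of the logarithm remains open. We also do not know whether a sufficiently small constant covering radius allows a polynomial number of evaluations.
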